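# The cost of a politician who never forgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric politician of Bubeck and Lee relies on the volumetric center but, unlike Vaidya's method, it never discards a constraint. We show that this squares the oracle complexity. With all cuts kept, $O(n^2\log^2(n/\varepsilon))$ steps always suffice. Conversely, with $L=\log(1/\varepsilon)$ and any fixed $\eta>0$, as many as $n^2L^{2-\eta}$ steps can be needed when $L^\eta\le n\le L$, which is worse than the ellipsoid method. Both bounds hold for the plain cutting plane method and for the politician itself.

## 1 Introduction

A cutting plane method maintains a region containing the solution, queries a center of this region, and cuts that center off. With the center of gravity, $O(n\log(1/\varepsilon))$ cuts suffice [Gru60]. Vaidya [Vai96] obtained essentially the same bound with the much cheaper volumetric center, and his method keeps only $O(n)$ constraints by deleting those of small leverage. The geometric politician of Bubeck and Lee [BL16] also uses the volumetric center, chosen with an exponential rate in mind, but it has no deletion step. Their convergence theorem concerns the center of gravity and the John center instead. In this paper we ask how fast the volumetric center converges when nothing is ever deleted.

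**Definition 1.** A *constraint* is a concave polynomial of degree at most two on $\mathbb R^n$. A list of constraints $s_1,\dots,s_k$ has *region* $\{x:s_i(x)>0,\ i\in[k]\}$, on which we set
$$H(x)=-\sum_{i=1}^k\nabla^2\log s_i(x),\qquad V(x)=\log\det H(x).$$
Its *center* is the minimizer of $V$. A *run* starts from $s_1=1-\|x\|^2$. Each step appends a constraint that is nonpositive at the current center, and may subtract nonnegative constants from the older constraints. We write $T(n,\varepsilon)$ for the largest number of constraints in a run whose region still contains a ball of radius $\varepsilon$.

We prove in Sections 2 and 5 that
$$T(n,\varepsilon)=O\big(n^2\log^2(n/\varepsilon)\big),\qquad T(n,e^{-L})\ge n^2L^{2-\eta}\quad\text{for }L^\eta\le n\le L,\ L\ge L_0(\eta).$$
For $L=n$, say, the worst case is $n^{4-o(1)}$ steps, against $O(n^2)$ for Vaidya's method and $O(n^3)$ for the ellipsoid method. Thus deleting constraints saves oracle calls as well as arithmetic. We also show that linear convergence already fails in fixed dimension. All of these statements carry over to the geometric politician (Sections 3 and 5).

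The polynomial bounds we know for barrier-based cutting plane methods rely on deletion, from [Vai96, AV95, Ans98] to [LSW15, JLSW20, OG26]; see [Mit03] for a survey of the early work. With all cuts kept, the classical guarantee is for the analytic center and is polynomial in $1/\varepsilon$ [GLY96]. We know of no earlier upper or lower bound specific to the volumetric center without deletion. The curvature estimate behind our upper bound is a form of those of Vaidya [Vai96] and, for quadratic constraints, Anstreicher [Ans04]. The lower bound borrows from Deza, Nematollahi, Peyghami and Terlaky [DNPT06] the idea of steering a barrier along a Klee–Minty type path by repeating constraints. In a run, however, repeated constraints are not free, since each must cut off a center. Section 4 shows how one slow run can pay for the repeated constraints of a slower one.

## 2 Volumetric center

For later use we allow a constant matrix $\Omega\succeq0$ in the determinant, so that $V=\log\det(\Omega+H)$ with $\Omega+H\succ0$. Fix $x$ in the region and $h\ne0$ with $\Omega h=0$. By concavity there are real numbers $\xi_1,\dots,\xi_{2k}$ such that
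$$s_i(x+th)=s_i(x)(1+t\xi_{2i-1})(1+t\xi_{2i}).$$
Put $S_2=\sum_j\xi_j^2$ and $S_4=\sum_j\xi_j^4$.

**Lemma 1.** One has $h^\top H(x)h=S_2$ and $h^\top\nabla^2V(x)h\ge2S_4/S_2$. Moreover $\nabla V(x)^\top h=-\sum_j\pi_j\xi_j$ for some weights with $\pi_j\ge2\xi_j^2/S_2$ and $\sum_j\pi_j\le2n$.

**Proof.** Consider one constraint, normalized as $s(x+w)=1+a^\top w-w^\top Bw$ with $B\succeq0$. Its two numbers satisfy $\xi+\xi'=a^\top h$ and $\xi\xi'=-h^\top Bh$. If $\xi\ne\xi'$, solve $p+q=a$ and $\xi'p+\xi q=-2Bh$. Then $p^\top h=\xi$, $q^\top h=\xi'$, and
$$-\nabla^2\log s(x+th)=\frac{pp^\top}{(1+t\xi)^2}+\frac{qq^\top}{(1+t\xi')^2}+\frac{G}{(1+t\xi)(1+t\xi')},$$
where $G=pq^\top+qp^\top+2B$. We have $Gh=0$. Adding a multiple of $h$ to any vector $w$ achieves $p^\top w=q^\top w$, so $G\succeq0$. If $\xi=\xi'$, both vanish and $Bh=0$. The display then holds with $p=q=0$ and $G=aa^\top+2B$.

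Summing over the constraints gives $h^\top Hh=S_2$ and $H(x+th)=\sum_e e^{\psi_e(t)}G_e$, where $G_e\succeq0$ and each $\psi_e$ has the form $-\log(1+t\xi_j)-\log(1+t\xi_{j'})$. By the Cauchy–Binet formula, $\log\det(\Omega+\sum_e e^{\psi_e}G_e)$ is a log-sum-exp, hence convex, function of $\psi$. Its partial derivatives at $\psi=0$ are
$$\sigma_e=\operatorname{tr}\big((\Omega+H)^{-1}G_e\big)\ge h^\top G_eh/S_2,$$
and they sum to at most $n$. The first derivative of $V$ along $h$ is therefore $\sum_e\sigma_e\psi_e'(0)$, and the second is at least $\sum_e\sigma_e\psi_e''(0)$. The terms with $j=j'$ have $\sigma_e\ge\xi_j^2/S_2$, which gives both claims. ∎

In particular $V$ is strictly convex along such directions, and $h^\top H(x)h<1$ implies that $x\pm h$ lie in the region. On a bounded region $V$ thus tends to infinity at the boundary, and the center exists and is unique.

**Lemma 2.** A step of a run that adds the $(k+1)$-th constraint and leaves a nonempty region increases $\min V$ by at least $1/(115\sqrt k)$.

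**Proof.** Let $H,V,c$ refer to the list before the step. Take $z$ in the new region, and use the notation above at the point $z$ with $h=c-z$. Subtracting constants from old constraints only increases their Hessian terms. The new constraint vanishes somewhere on $(z,c]$, so its Hessian term $B$ at $z$ satisfies $h^\top Bh\ge1$. Hence
$$V_{\rm new}(z)\ge\log\det(H(z)+B)\ge V(z)+\log(1+1/S_2).$$

Let $\varphi(t)=V(z+th)$, $U=\max_j|\xi_j|$ and $t_0=\min(1,1/(2U))$. At $z+th$ the numbers $\xi_j$ become $\xi_j/(1+t\xi_j)$, so Lemma 1 gives $\varphi''\ge\frac8{81}S_4/S_2$ on $[0,t_0]$. Since $\varphi'(1)=0$,
$$V(z)-V(c)=\int_0^1t\varphi''(t)\,dt\ge\frac4{81}\,t_0^2\,\frac{S_4}{S_2}.$$

We have $S_4\ge S_2^2/(2k)$ and $S_4\ge U^4$, so $S_4\ge U^2S_2/\sqrt{2k}$. If $U\ge1/2$, the right-hand side above is at least $1/(81\sqrt{2k})$. If $U<1/2$ and $S_2\ge\sqrt k$, it is at least $2/(81\sqrt k)$. Finally, if $S_2<\sqrt k$, then $\log(1+1/S_2)\ge1/(2\sqrt k)$. ∎

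**Theorem 1.** For $\varepsilon\le1/2$ one has $T(n,\varepsilon)=O(n^2\log^2(n/\varepsilon))$.

**Proof.** Initially $\min V=n\log2$. If the region of $k$ constraints contains the ball of radius $\varepsilon$ around $z$, then at $z$ all $|\xi_j|\le1$ whenever $\|h\|\le\varepsilon$. Thus $H(z)\preceq2k\varepsilon^{-2}I$. Summing Lemma 2 gives $\sqrt k-1\le58\,n\log(k/\varepsilon^2)$. ∎

## 3 Geometric politician

Let $f$ be $\alpha$-strongly convex on $\mathbb R^n$, with minimum $f^*$ at $x^*$. Given points $y_i$ with subgradients $g_i$, and $\mathrm{fval}=\min_{i\le k}f(y_i)$, the geometric politician computes the center $c_k$ of
$$s_i(z)=\mathrm{fval}-f(y_i)-g_i^\top(z-y_i)-\tfrac\alpha2\|z-y_i\|^2,\qquad i\in[k].$$
These are the balls of [BL16], with a sign misprint there corrected. When the first-order method proposes $x$, the politician returns the minimizer $y_{k+1}$ of $f$ on the line through $x$ and $c_k$. The algorithm $\emptyset+$ proposes $x=y_k$, and SD$+$ proposes the result of an exact line search from $y_k$ along $-g_k$.

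We assume that the politician is given $\alpha$. The region then contains $\{f<\mathrm{fval}\}$, so the rule that lowers $\alpha$ is never needed. We also require
$$g_{k+1}^\top(c_k-y_{k+1})\ge0.\tag{1}$$
This is automatic where $f$ is differentiable, and the line search guarantees that such a subgradient always exists. Without a condition of this kind, the same subgradient could be returned forever at a kink.

**Theorem 2.** Let $G$ bound the norms of the subgradients of $f$ on the closed first ball, and let $\varepsilon\le G^2/(2\alpha)$. With any first-order method, the geometric politician reaches $\mathrm{fval}\le f^*+\varepsilon$ within
$$O\Big(n^2\log^2\frac{nG^2}{\alpha\varepsilon}\Big)\text{ steps.}$$

**Proof.** By (1) we have $s_{k+1}(c_k)\le0$, and a decrease of $\mathrm{fval}$ subtracts a constant from the old constraints. So the constraints form a run once the first ball $B$ is mapped to the unit ball. The ball $B$ contains $x^*$ and has radius at most $G/\alpha$. With $\theta=\alpha\varepsilon/(2G^2)$ we therefore have $f\le f^*+\varepsilon$ on $x^*+\theta(B-x^*)$. This set lies in the region as long as $\mathrm{fval}>f^*+\varepsilon$, and Theorem 1 applies. ∎

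## 4 Scripts

For the lower bound we first let the adversary start from constraints of its choice, and then remove this privilege.

A *conic system* is a list of linear forms, possibly with repetitions, on a space with a distinguished coordinate $r(u)=e^\top u$, called the *height*. For $\omega>0$, its *$\omega$-center* minimizes $\log\det(\omega ee^\top+H)$ over the points of the region with $r=1$.

We say that a list of constraints has *size* $\Gamma\ge2$ if:

- its length, its dimension and the absolute values of its coefficients are at most $\Gamma$;
- its region lies in $\{\|u\|\le\Gamma\}$;
- at some point all its constraints are at least $1/\Gamma$.

For a conic system we ask instead that the region lie in $\{\|u\|\le\Gamma r\}$ and that the last point have height 1. Centers do not change when constraints are multiplied by positive numbers. They also commute with invertible linear changes of variables, which in the conic case must preserve $r$.

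**Definition 2.** A *script* of size $\Gamma$, with $m$ *initial forms* and $N$ *cuts*, is a list $\ell_1,\dots,\ell_{m+N}$ with the following property. For $m\le k\le m+N$ the first $k$ forms are a conic system of size $\Gamma$, and if $k<m+N$ then $\ell_{k+1}\le-1/\Gamma$ at its $\omega$-center for every $\omega>0$.

**Lemma 3.** The following hold for the center, or any $\omega$-center, of a list of $k$ constraints of size $\Gamma$ in $\mathbb R^n$.

(i) The center $c$ satisfies $s_i(c)\ge s_i(z)/(9n^2k^2)$ for every $z$ in the region (of height 1 in the conic case).

(ii) For every $p$ there is $p'$ with the following property. If the constraints are replaced by others whose coefficients differ by at most $\Gamma^{-p'}$, then the center moves by at most $\Gamma^{-p}$.

(iii) Suppose the variables are $(u,v)$, and the list consists of a conic system $\mathcal A$ in $u$, with height $r$, together with constraints involving only $(r,v)$. Suppose that the latter, with $\Omega$, contribute a positive definite matrix in the variables $(r,v)$ and nothing else. Then at the center, $u/r$ is an $\omega'$-center of $\mathcal A$ for some $\omega'>0$.

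**Proof.** (i) Apply Lemma 1 at $c$ with $h=z-c$. All $\xi_j>-1$ and $\sum_j\pi_j\xi_j=0$. If the largest $\xi_j$ is at least 1, its weight is at least $1/k$, so $\xi_j/k\le2n$. Thus $s_i(z)/s_i(c)\le(1+2nk)^2$.

(ii) If $x\pm h$ are in the region, with $r(x)=1$ in the conic case, then $\|h\|\le\Gamma$. So $H\succeq\Gamma^{-2}I$, and $V$ is $\Gamma^{-3}$-strongly convex by Lemma 1. We may assume $p$ is large. By (i), all constraints are then at least $\Gamma^{-O(1)}$ on the ball of radius $\Gamma^{-p}$ around $c$, so the perturbation changes $V$ there by at most $\Gamma^{O(1)-p'}$. On the boundary of this ball $V\ge V(c)+\Gamma^{-2p-3}/2$. For large $p'$ the perturbed function, which is convex, has its minimum inside the ball.

(iii) Taking the Schur complement of the $v$ block writes the determinant as $D\cdot\det(H_{\mathcal A}(u)+w\,ee^\top)$, where $D,w>0$ depend only on $(r,v)$. Freeze $(r,v)$ at their optimal values and use $H_{\mathcal A}(u)=r^{-2}H_{\mathcal A}(u/r)$. This gives the claim with $\omega'=wr^2$. ∎

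The next result turns the cuts of one script into the initial forms of another. Each cut carries a tiny multiple of a form in fresh variables. One further cut then collapses the old variables, and only these forms remain visible.

**Proposition 1.** Consider a script in $\mathbb R^n$ with $m$ initial forms and at least $m'$ cuts, and a script in $\mathbb R^{n'}$ with $m'$ initial forms and $N'$ cuts, both of size $\Gamma$. Then there is a script in $\mathbb R^{n+n'}$ of size $\Gamma^{O(1)}$ with $m+n'$ initial forms and at least $N'$ cuts.

**Proof.** Let the first script be $(\ell_i)$, in variables $u$ with height $r$. Let the second be $(\ell_i')$, in variables $(v,r')$ with height $r'$. Choose $\varepsilon_1\gg\varepsilon_2\gg\varepsilon_3$ as successively larger constant negative powers of $\Gamma$. The new script has height $r'$ and initial forms
$$\ell_1,\dots,\ell_m,\qquad r'+\varepsilon_1v_j\ \ (j<n'),\qquad r'-r-\varepsilon_1\textstyle\sum_jv_j.$$
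Its cuts are, in order,
$$\ell_{m+i}+\varepsilon_2\ell_i'\ \ (i\le m'),\qquad\varepsilon_3r'-r,\qquad\ell'_{m'+i}\ \ (i\le N').$$
The initial forms force $0<r<n'r'$ and $|v_j|\le n'r'/\varepsilon_1$, which gives the required boundedness.

Before the cut $\varepsilon_3r'-r$ is made, compare with the system in which $\varepsilon_2=0$. It has size $\Gamma_1=(\Gamma/\varepsilon_1)^{O(1)}$. At its center $r\ge\Gamma_1^{-O(1)}$, by Lemma 3(i) applied to $\ell_1$. By Lemma 3(iii), the next $\ell_{m+i}$ is at most $-r/\Gamma$ there. Lemma 3(ii) now shows that each of the first $m'+1$ cuts is at most $-\Gamma_1^{-O(1)}$ at the true center.

After that cut, substitute $u=\varepsilon_3\bar u$ and rescale the forms. Up to errors of $\Gamma\max(\varepsilon_1,\varepsilon_3/\varepsilon_2)$ in the coefficients, the system consists of
$$\ell_1(\bar u),\dots,\ell_m(\bar u),\qquad r'-\bar r,\qquad n'\text{ copies of }r',$$
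together with the initial forms of the second script and those of its cuts made so far. This limiting system has size $\Gamma^{O(1)}$, independently of the $\varepsilon_i$. By Lemma 3(iii), its center projects to an $\omega'$-center of the second script. By Lemma 3(ii), the next cut is at most $-1/(2\Gamma)$ at the true center. Finally, a point at which all forms of the last limiting system are at least $\Gamma^{-O(1)}$ gives such a point for the new script. ∎

**Proposition 2.** Suppose a script in $\mathbb R^d$ has exactly $d\ge2$ initial forms, $N$ cuts and size $\Gamma$, and let $d\le n\le\Gamma$. Then $T(n,\Gamma^{-O(1)})\ge N$, using only halfspace cuts. Moreover there are a 2-strongly convex $f$ on $\mathbb R^n$ with $G\le\Gamma^{O(1)}$, and subgradients satisfying (1), for which $\emptyset+$ and SD$+$ have $f(y_k)-f^*\ge1/8$ for all $k\le N$.

**Proof.** At height 1 the initial region is a simplex lying between two balls of radii $\Gamma^{\pm O(1)}$. At a polynomial cost in size, we may thus assume that the initial forms are $u_1,\dots,u_{d-1}$ and $r-\sum_ju_j$. Write points of $\mathbb R^n$ as $x=(\varepsilon_1u,r,v)$ with $v\in\mathbb R^{n-d}$, and set
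$$s_0=r-\|x\|^2,\qquad s_i=\ell_i(u,r)-\varepsilon_2\|x\|^2\quad(i\ge1).$$
Here $\varepsilon_1$ is a sufficiently large constant negative power of $\Gamma$, and $\varepsilon_2\in\{0,\varepsilon_1\}$. We claim that $\ell_i\le0$ at the center of $s_0,\dots,s_{i-1}$.

- For $i<d$, the center has $u_i=0$ by symmetry.
- For $i=d$, apply Lemma 3(i) to the point with $r=1/2$, $v=0$ and all $\varepsilon_1u_j=1/(4n)$. It gives $u_1>1>r$ at the center, where all $u_j$ are positive.
- For $i>d$, work in the variables $(u,r,v)$. The list is an $O(\varepsilon_1)$ perturbation of $r-r^2-\|v\|^2,\ell_1,\dots,\ell_{i-1}$. At the center of the latter, $\ell_i\le-r\Gamma^{-O(1)}\le-\Gamma^{-O(1)}$ by Lemma 3(iii) and (i). Lemma 3(ii) concludes.

The region of $s_0$ is a ball of radius $1/2$. Taking $\varepsilon_2=0$ therefore gives the required run, up to a similarity.

Now take $\varepsilon_2=\varepsilon_1$, start at $y_1=0$, and let
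$$f(x)=\|x\|^2-\min\{r,\ \ell_1/\varepsilon_2,\dots,\ell_{d+N}/\varepsilon_2\}.$$
Take a point of height 1 at which all forms of the script are at least $\Gamma^{-O(1)}$. Evaluating $f$ at half this point shows $f^*\le-1/8$.

Let $C$ be the open cone on which $r$ and all $\ell_i$ are positive. Outside $C$ we have $f(x)\ge\|x\|^2$, so a line search on a line through 0 that misses $C$ returns 0. At 0 we return the subgradients $-\nabla r,-\nabla\ell_1/\varepsilon_2,-\nabla\ell_2/\varepsilon_2,\dots$ in turn. They generate positive multiples of $s_0,s_1,\dots$, and the claim gives (1).

The line through 0 and a center misses $C$, because the next $\ell_i$ is nonpositive at the center while $r$ is positive. The line spanned by the gradient of any form $\ell\in\{r,\ell_1,\ell_2,\dots\}$ also misses $C$. Indeed $\ell(-\nabla\ell)<0$, so $-\nabla\ell\notin C$. Points of $C$ have their first $d$ coordinates positive, whereas $\nabla\ell$ does not: this is clear for $r$ and the $u_j$, and follows from the claim for the other forms. Both algorithms therefore stay at 0. ∎

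## 5 Slow runs

The following scripts, constructed in the appendix, supply the slowdown. In the second one, $m$ initial forms buy about $\sqrt m$ cuts per dimension for each halving of the scale. This matches Lemma 2.

**Proposition 3.** Let $Q\ge1$ be an integer.

(i) For every large even $M$ there is a script in $\mathbb R^3$ with $2M+1$ initial forms, $\Omega(QM^{1/3})$ cuts and size $(2^QM)^{O(1)}$.

(ii) Let $a\ge0$, $b\ge\max(1,2a)$ and $P\ge P_0(a,b)$ be integers. There is a script of dimension at most $P^{a+2}$, with at most $P^{2b+4}$ initial forms, at least $QP^{a+b}$ cuts and size $4^QP^{O(b)}$.

**Theorem 3.** Let $\eta\in(0,1)$ and $L\ge L_0(\eta)$. Assume either

(a) $L^\eta\le n\le L$ and $N=n^2L^{2-\eta}$, or

(b) $n_0(\eta)\le n\le L$ and $N=L^{3/2-\eta}$.

Then $T(n,e^{-L})\ge N$, using only halfspace cuts. Moreover there are a 2-strongly convex $f$ on $\mathbb R^n$ with $G\le e^L$, and subgradients satisfying (1), for which $\emptyset+$ and SD$+$ have $f(y_k)-f^*\ge1/8$ for all $k\le N$.

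**Proof.** We first record a planar script with any number $k$ of cuts and size $e^{O(k\log(k+2))}$. Its initial forms are $y$ and $r-y$, and its cuts are $\kappa^qr-y$ for $q\in[k]$, where $\kappa=(12(k+2))^{-2}$. Indeed, after $q$ cuts Lemma 3(i) gives $y\ge2\kappa^{q+1}$ at the center. Using it as the first script in Proposition 1 produces a script whose number of initial forms equals its dimension.

(a) Let $K=\lceil29/\eta\rceil$, $P=\lfloor L^{1/K}\rfloor$ and $Q=P^{K-1}$, so that $P^K\le L<P^{K+1}$. Define $a_*$ by $P^{a_*+3}\le n<P^{a_*+4}$. Then $0\le a_*\le K-3$. Put $B=K+a_*-13\le2K-16$. For $b\in[B]$, let $\mathcal S_b$ be the script of Proposition 3(ii) with $a=a(b)=\min(a_*,\lfloor b/2\rfloor)$.

Set $\mathcal T_B=\mathcal S_B$. For $b=B,\dots,2$, obtain $\mathcal T_{b-1}$ from Proposition 1, with $\mathcal S_{b-1}$ first and $\mathcal T_b$ second. We check that this is allowed. The script $\mathcal T_b$ has dimension at most $2KP^{a_*+2}$, and at most $P^{2b+4}+2KP^{K-1}$ initial forms. Since $b\le B$, we have $a(b-1)\ge b+7-K$. Hence $\mathcal S_{b-1}$ has at least
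$$P^{K-2+a(b-1)+b}\ge\max(P^{2b+5},P^K)$$
cuts, which is enough for large $P$.

Finally, combine the planar script, with $k=O_K(P^{K-1})$, and $\mathcal T_1$. The result has dimension at most $P^{a_*+3}\le n$. We used Proposition 1 at most $2K$ times, so the logarithm of its size is $O_K(P^{K-1}\log P)=o(L)$. As $a(B)\ge a_*-5$, its number of cuts is at least
$$P^{2K+2a_*-19}\ge(nL)^2P^{-29}\ge n^2L^{2-\eta}.$$
Proposition 2 concludes.

(b) Let $Q=\lfloor L/\log^2L\rfloor$. Chain in the same way a bounded number of scripts from Proposition 3(i), with $M_1\asymp Q$ and $M_{i+1}$ a small constant times $QM_i^{1/3}$, and finish with the planar script. Then $M_i\asymp Q^{\frac32(1-3^{-i})}$, the dimension is bounded in terms of $\eta$, and the logarithm of the size is $O_\eta(Q\log Q)=o(L)$. Proposition 2 again concludes. ∎

## 6 Discussion

Bubeck and Lee suspected that storing every gradient is not the right design. Theorems 2 and 3 give a reason that has nothing to do with memory or arithmetic. The geometric politician is a polynomial method even on non-smooth functions, but its worst case is essentially the square of the bound it would enjoy with the center of gravity. The results have the following limits.

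- We assume exact centers and a known $\alpha$.
- The lower bound uses a kink, adversarial subgradients subject to (1), and cuts that pass strictly beyond the center. It does not address smooth, well-conditioned functions.

Two questions remain open.

- In a large fixed dimension, the exponent of $\log(1/\varepsilon)$ lies between $3/2-\eta$ and 2. What is its value?
- Is the factor $n^2$ still necessary when $\log(1/\varepsilon)$ is much smaller than $n$?

## Appendix A. Proof of Proposition 3

Fix a large integer $M$. A *variable of weight $t$*, where $t$ divides $M$, is the mean of $t$ coordinates of its own, each of which is listed $M/t$ times among the initial forms. All other forms will be linear combinations of variables. The height is a variable of weight 1.

Fix an $\omega$-center of such a system, and write $H$ for the full matrix $\omega ee^\top+H$ at that point. A bold letter denotes a form, and the plain letter denotes its value at the center. Put $\langle\mathbf a,\mathbf b\rangle=\mathbf a^\top H^{-1}\mathbf b$, with norm $|\cdot|$. The *multiplier* of a constraint $\mathbf s$ is $\lambda(\mathbf s)=|\mathbf s|^2/s^3$. The optimality condition reads
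$$\sum_{\mathbf s}\lambda(\mathbf s)\,\mathbf s(h)=0\qquad\text{whenever }\mathbf r(h)=0.\tag{2}$$

By symmetry, the coordinates of a variable $\mathbf z$ of weight $t$ all have the value $z$. Thus $H\succeq M\mathbf z\mathbf z^\top/z^2$. The zero-sum vectors on these coordinates form a $(t-1)$-dimensional space of eigenvectors of $H$ with eigenvalue $M/(tz^2)$. It follows that the $M$ initial forms belonging to $\mathbf z$ have total multiplier $\tau_z/z$, and
$$|\mathbf z|\le z/\sqrt M,\qquad\tau_z=t-1+M|\mathbf z|^2/z^2\in[t-1,t].\tag{3}$$

**Proof of (i).** Take one variable $\mathbf y$ of weight 2, the additional initial form $\mathbf r-\mathbf y$, and the cuts $e^{-\kappa q}\mathbf r-\mathbf y$ for $1\le q\le Q/\kappa$. Here $\kappa=CM^{-1/3}$ for a large constant $C$. At any time, rescale so that the forms of this type present are $e^{\kappa j}\mathbf r-\mathbf y$ for $j=0,1,\dots$. By (2), their total multiplier is $\tau_y/y\ge1$. If $y\le e^{-\kappa/2}$, then by (3) it is at most
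$$\sum_{j\ge0}\frac{4e^{2\kappa j}}{M(e^{\kappa j}-e^{-\kappa/2})^3}=O\Big(\frac1{M\kappa^3}\Big)<1.$$
So $y>e^{-\kappa/2}$, and the next cut is violated by $\Omega(\kappa)$ in these units. The size bounds are immediate. ∎

For (ii) we use a pair of variables that acts as a spring, in that its displacement is proportional to the total multiplier pushing on it.

**Lemma 4.** Let $\mathbf z_\pm$ be variables of weight $t$, with $16\le t\le\sqrt M$. Put $\mathbf w=(\mathbf z_++\mathbf z_-)/2$ and $\mathbf x=(\mathbf z_+-\mathbf z_-)/2$. Suppose that, besides their coordinates, the constraints involving them are the *caps* $\mathbf s_j=4^j\mathbf r-\mathbf w$ for $0\le j\le q$, and forms equal to $\mathbf x$ plus a combination of other variables. Let $\Lambda$ be the total multiplier of the latter. Then for large $M$, with $\delta=O(M^{-1/3})$,
$$w\ge0.9,\qquad x\ge-\delta,\qquad\Lambda\ge t(x-\delta),\qquad\text{and}\quad\Lambda\le5t(x+\delta)\ \text{ if }x\le\tfrac14.$$

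**Proof.** Let $\Lambda'$ be the total multiplier of the caps. By (2),
$$\Lambda'=\frac{\tau_+}{z_+}+\frac{\tau_-}{z_-},\qquad z_+z_-\Lambda=(\tau_++\tau_-)x-(\tau_+-\tau_-)w.\tag{4}$$
We have $w<1$, $|\mathbf s_j|\le2\cdot4^j/\sqrt M$, and $s_j\ge\frac344^j$ for $j\ge1$. Thus $1\le\Lambda'\le4/(Ms_0^3)+O(1/M)$, which gives $w=1-s_0\ge0.9$.

If $x>1/4$, then (4) and $|\tau_+-\tau_-|\le1$ give $\Lambda\ge tx$. They also rule out $x<-1/4$, since $\Lambda\ge0$. So assume $|x|\le1/4$. Then $z_\pm\ge0.65$, $z_+z_-\in[0.7,1]$ and $\Lambda'\le4t$.

Let $h$ raise every coordinate of $\mathbf z_+$ and $\mathbf z_-$ by 1. Since $\mathbf x(h)=0$,
$$Hh=\frac{M\mathbf z_+}{z_+^2}+\frac{M\mathbf z_-}{z_-^2}-\sum_j\frac{\mathbf s_j}{s_j^2},\qquad h^\top Hh\le5M+s_0^{-2}.$$
From $|\mathbf s_0|^2\ge1/(h^\top Hh)$ and $\lambda(\mathbf s_0)\le4t$ we get $s_0^{-3}\le4t(5M+s_0^{-2})$. As $t^2\le M$, this gives $1/s_0\le8(tM)^{1/3}$.

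Next, the identity $\langle Hh,\mathbf x\rangle=\mathbf x(h)=0$ expands to
$$\tau_+-\tau_-=M\langle\mathbf z_+,\mathbf z_-\rangle(z_+^{-2}-z_-^{-2})+2\sum_j\frac{\langle\mathbf s_j,\mathbf x\rangle}{s_j^2}.$$
By (3), the first term has absolute value at most $4w|x|/(z_+z_-)\le5|x|$. The second is $O((tM)^{2/3}/M)$, hence at most $t\delta$ in absolute value. So (4) becomes $z_+z_-\Lambda=\gamma x+E$ with $\gamma\in[t,3t]$ and $|E|\le t\delta$. Together with $\Lambda\ge0$, this gives the three remaining bounds. ∎

**Proof of (ii).** Let $J=a+b$, $M=16P^{2b+2}$, $\theta=1/200$, and
$$t_d=16P^{(a-d)_+},\qquad A_d=\theta^dP^{-(d-a-1)_+/2}.$$
For $d\ge0$ these satisfy
$$t_{d+1}\le t_d,\qquad A_{d+2}\le\theta A_{d+1},\qquad Pt_{d+1}A_{d+2}^2=\theta^2t_dA_{d+1}^2.\tag{5}$$
For large $P$ we also have $t_d\le\sqrt M$ and $\delta\le A_{J+2}/2$.

*The script.* Take a variable $\mathbf y$ of weight $t_0$. For each $(d,p)\in[J]\times[P]$, take a pair of variables of weight $t_d$, with $\mathbf w_{d,p}$ and $\mathbf x_{d,p}$ as in Lemma 4. Add the initial forms $\mathbf r-\mathbf y$ and $\mathbf r-\mathbf w_{d,p}$.

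The cuts come in rounds $q=1,\dots,Q$. Round $q$ begins with the caps $4^{-q}\mathbf r-\mathbf w_{d,p}$. It then traverses the complete $P$-ary tree of depth $J$ in postorder, with children in increasing order. At the node $\nu=(p_1,\dots,p_d)$ it adds the *wall*
$$\mathbf s_\nu=4^{-q}\Big(1+\sum_{i\le d}A_i\big(2-\tfrac{p_i}P\big)\Big)\mathbf r-\mathbf y+\sum_{i\le d}\mathbf x_{i,p_i}.$$
We regard $\mathbf r-\mathbf y$ as the root wall of round 0.

For large $P$, the dimension and the numbers of initial forms and cuts are as claimed. The initial forms confine each coordinate to $(0,2t_0r)$. All forms are at least $4^{-Q}/2$ at the point where $r=1$ and every other coordinate equals $4^{-Q}/2$. By the bound $w\ge0.9$ of Lemma 4, each new cap is violated by at least $4^{-Q}$. It remains to show that each wall is violated when its turn comes.

*Two estimates.* In round $q$, multiply all coordinates other than $r$, and all caps and walls, by $4^q$. Then $y<4$, and Lemma 4 applies to every pair. By (3), a wall $\mathbf s$ of round $q-j$ that is present satisfies
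$$\lambda(\mathbf s)\le\frac{(J+6)^2\,16^j}{Ms^3}.\tag{6}$$
Since every $x_{d,p}\ge-\delta$, values increase down the tree. If $\mu$ is a child of $\nu$ and has depth $d$, then their walls in round $q-j$, whether present or not, satisfy
$$s_\mu\ge s_\nu+4^jA_d/2.\tag{7}$$

*The induction.* Let $(p_1,\dots,p_D)$ be the next node, let $\nu_d$ be its prefix of length $d$, and set $p_{D+1}=P$. We claim that
$$s_{\nu_d}+A_{d+1}(2-p_{d+1}/P)\le-4A_{d+2}\qquad(0\le d\le D).\tag{8}$$
For $d=D$ this shows that the next wall is violated by at least $4^{-Q}A_{J+1}$ in the original units, which is what we need.

Suppose that (8) fails for the first time at $d$. Write $A=A_{d+1}$ and $g=4A_{d+2}$, so that $s_{\nu_d}>-2A-g$.

- If $d\ge1$, let $\Lambda$ be the total multiplier of the walls containing $\mathbf x_{d,p_d}$. Inequality (8) at $d-1$ gives $s_{\nu_d}\le x_{d,p_d}-4A$. Hence $x_{d,p_d}\ge A+\delta$, and we use Lemma 4.
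- If $d=0$, let $\Lambda$ be the total multiplier of all walls. Then $y=1-s_{\nu_0}<2$, and (2) gives $\Lambda=\tau_y/y\ge(t_0-1)/2$.

In both cases
$$\Lambda\ge t_dA.\tag{9}$$

We now bound $\Lambda$ from above. The wall of $\nu_d$ is not yet present, and the walls present below it lie in the subtrees of its children $p\le p_{d+1}$. (There are none if $d=J$.) Because (8) fails, the value of child $p$ exceeds
$$-g+A(p_{d+1}-p)/P+x_{d+1,p}.$$
Call such a child *tight* if its value is at most $g$. A tight child has $x_{d+1,p}<2g$ and $p_{d+1}-p<3gP/A$. Every wall in its subtree contains $\mathbf x_{d+1,p}$, so by Lemma 4 these walls have total multiplier at most $15t_{d+1}g$. By (5), the tight children together contribute at most
$$15t_{d+1}g\,(1+3gP/A)\le(60\theta+720\theta^2)\,t_dA<t_dA/2.$$

By (7), every other wall counted in $\Lambda$ falls into one of three classes.

1. Walls of the current round in the subtree of a child that is not tight. There are at most $2P^{J-d}$ of them, each of value at least $A_{d+2}$.
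2. Walls of the current round outside the subtree of $\nu_d$. Such a wall has $d$-th digit $p_d$, so it lies strictly below an earlier sibling of $\nu_i$ for some $1\le i<d$. The wall of that sibling is present, hence positive. For each $i$ there are at most $2P^{J-i+1}$ such walls, each of value at least $A_{i+1}/2$.
3. Walls of round $q-j$ with $j\ge1$. There are at most $2P^J$ for each $j$, each of value at least $4^jA_1/2$. For a non-root wall this holds because the root wall of its round is present. Root walls are counted only when $d=0$, and then $y<2$.

By (6) and $a\le b/2$, these walls contribute at most
$$O_J\Big(\frac1M\max_{1\le i\le J+2}\frac{P^{J+2-i}}{A_i^3}\Big)=O_J\Big(\frac{P^{3(b+1)/2}}M\Big)=O_J\big(P^{-(b+1)/2}\big).$$
On the other hand $t_dA\ge A_{J+1}=\theta^{J+1}P^{-b/2}$. For large $P$ we obtain $\Lambda<t_dA$, contradicting (9). This proves (8). ∎
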